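# Giving Up Convexity to Reduce Bias: The Price of Convex Debiasing with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imputation keeps a convex loss convex but biases its minimizer. Richardson-SGD, due to Genans and Scornet, reduces this bias by subtracting one convex loss from another. We ask whether convexity has to be given up, and what it costs to keep it. We answer for least squares with $d$ covariates missing completely at random.

When entries are missing independently at rate $p$, every fixed convex loss in the original parameter has worst-case bias at least of order $p$, unless its gradient noise is exponential in $pd$. Auxiliary parameters allow exact convex debiasing, and we determine how many are needed. If the most complete records miss $m$ covariates, the smallest consistent convex surrogate has dimension exactly
$$(m+1)d-\binom m2,$$
whereas $d$ suffices without convexity. The lower bound allows nonsmooth losses, constraints and arbitrary link functions. Finally, under independent masks, every smooth consistent convex surrogate with $o(d^2)$ parameters is as badly conditioned as complete-case analysis, up to a subexponential factor.

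## 1 Introduction

A learner with incomplete covariates usually fills in the gaps and minimizes the ordinary loss. Each record then contributes a convex function, so the training objective is convex for every sample. Its minimizer, however, is in general wrong even with unlimited data.

Genans and Scornet [1] show that the resulting gradient bias has a leading term linear in the missingness rate. They cancel this term by hiding further entries and combining the gradients with weights of both signs. The corrected loss of a record is a difference of convex functions. This paper asks whether any convex loss could do the same job.

**Framework.** As in [1], the target is the minimizer of the complete-data risk, the mask law is known, and the covariate law is unknown. We study least squares, where two Richardson steps remove the bias exactly. Any obstruction is therefore due to convexity. We allow each incomplete record to contribute an arbitrary convex function, possibly of a larger parameter from which the coefficients are read off afterwards.

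**Debiasing and convexity.** The corrected quadratic loss of Loh and Wainwright [2] is non-convex, as are the per-record losses behind debiased SGD [3, 4]. CoCoLasso [5] restores convexity by forming a $d\times d$ covariance estimate and projecting it. For logistic regression, a recent method [6] uses an operator that is monotone at the population level. Another option is to solve several convex problems and extrapolate their solutions [7, 8]. These works give constructions. We know of no earlier lower bound on what convex losses can achieve with missing covariates.

**Related work: dimension of convex surrogates.** The least dimension of a consistent convex surrogate was studied by Ramaswamy and Agarwal [9]. Finocchiaro, Frongillo and Waggoner [10] unified the main lower bounds: a $k$-dimensional surrogate forces level sets of the target to contain flats of codimension $k$. In our problem the level sets are themselves flats of codimension $d$, so this criterion gives only $k\ge d$. For continuous scalar targets, convexity costs nothing under mild conditions [11]. Here it can raise the dimension from $d$ to about $d^2/2$.

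**Contributions.**

*First-order bias.* When $pd$ is large, no convex loss in the original parameter with moderate gradient noise improves on the order $p$ of zero imputation (Section 3).

*Exact dimension.* We construct a consistent convex surrogate with $(m+1)d-\binom m2$ parameters (Section 4). We prove that it is minimal for every mask law under which each pair of covariates can be observed together (Section 5.1).

*Conditioning.* Under independent masks with fixed $p$, a smooth consistent convex surrogate with $o(d^2)$ parameters has condition number at least $(1-p)^{-d(1-o(1))}$, even for isotropic covariates (Section 5.2).

## 2 Setting

**Least squares.** Let $(X,Y)\in\mathbb R^d\times\mathbb R$ have law $P$, with $d\ge2$. Write
$$\Sigma_P=\mathbb E_P[XX^\top],\qquad b_P=\mathbb E_P[XY],\qquad w^\star_P=\Sigma_P^{-1}b_P .$$
All probability laws to which we apply a method have $\Sigma_P\succ0$. The definitions of $\Sigma_P$ and $b_P$ extend linearly to signed measures.

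**Missing covariates.** The set $S\subseteq[d]$ of observed coordinates has a known law $\mu$ and is independent of $(X,Y)$. The learner sees the record $O=(S,X_S,Y)$. We assume that each pair of coordinates lies in $S$ with positive probability. Let
$$s=\max\{|S|:\mu(S)>0\},\qquad m=d-s .$$
The masks are *independent at rate $p$* if each coordinate is missing independently with probability $p\in(0,1)$.

**Convex surrogates.** A convex surrogate of dimension $k$ consists of:

- a convex set $U\subseteq\mathbb R^k$;
- losses $\varphi(\cdot\,;o)$, one for each record $o$, finite and convex on an open convex set containing $U$;
- an arbitrary link $\psi:U\to\mathbb R^d$.

These may depend on $\mu$ but not on $P$. The risk is $F_P(u)=\mathbb E\,\varphi(u;O)$. The surrogate is *consistent* on a class of laws if, for every $P$ in the class, $F_P$ attains its minimum on $U$ and every minimizer $u$ satisfies $\psi(u)=w_P^\star$.

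This covers any fixed single or multiple imputation rule, nonnegative reweighting, convex penalties and affine correction terms. Auxiliary randomness, such as thinning, can be averaged out without losing convexity.

**The non-convex benchmark.** Let $\ell^{(r)}$ be the squared loss of a zero-imputed record thinned to rate $r$. Its expectation is a quadratic polynomial in $r$. For independent masks with $p\le1/3$, the two-step Richardson loss
$$3\ell^{(p)}-3\ell^{(2p)}+\ell^{(3p)}\tag{1}$$
is therefore unbiased for the complete-data risk [1]. For general $\mu$, one obtains an unbiased loss by weighting each monomial in $X$ by its inverse probability of being observed. Both losses use $d$ parameters.

**Signed laws.** A signed measure $\nu$ on $(X,Y)$ induces a signed measure $\bar\nu$ on records, and we set $F_\nu=\int\varphi\,d\bar\nu$. We call $\nu$ *locally positive* if $\bar\nu\ge0$, as for the pseudo-distributions of Sherali and Adams [12]. In that case $F_\nu$ is convex, although $\Sigma_\nu$ may have a negative eigenvalue. This mismatch drives our first two lower bounds.

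## 3 First-order bias of convex losses

We first keep the original parameter, so that $U=\mathbb R^d$ and $\psi$ is the identity. When $pd$ is small, complete-case analysis is convex, exact and cheap. The question concerns large $pd$.

**Theorem 1 (Convex losses keep the first-order bias).** *Let the masks be independent at rate $p$. There is a family $\mathcal G$ of Gaussian mixtures, with $I/3\preceq\Sigma_P\preceq I$ and universally bounded sub-Gaussian constants, for which the following holds.*

*Let $\varphi(\cdot\,;o)$ be convex and differentiable on $\mathbb R^d$. Suppose that for every $P\in\mathcal G$ the risk $F_P$ is finite and $\alpha$-strongly convex, and its minimizer $\hat w_P$ satisfies $\mathbb E_P\|\nabla\varphi(\hat w_P;O)\|^2\le\sigma^2$. Then*
$$\sup_{P\in\mathcal G}\|\hat w_P-w_P^\star\|\ \ge\ \frac p{160}-\frac{2\sigma}{\alpha}\,e^{-pd/16}.$$

The proof is in Appendix A. The ratio $\sigma^2/\alpha^2$ is the usual constant in the $1/n$ term of one-pass SGD bounds. Thus a convex loss with bias below $p/320$ must have $\sigma/\alpha\ge p\,e^{pd/16}/640$.

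On the same family, the Richardson loss (1) has zero bias and $\sigma^2/\alpha^2=O(d)$. No choice of fixed imputation rule or of nonnegative weights can replace its negative weight.

The order $p$ is attained. Zero imputation at rate $r$ has minimizer
$$w(r)=\big((1-r)\Sigma_P+r\operatorname{diag}\Sigma_P\big)^{-1}b_P,$$
whose derivatives in $r$ are bounded on $\mathcal G$ uniformly in $d$.

This formula also shows that extra parameters help. For fixed $K$ with $Kp<1$, fit $w(p),\dots,w(Kp)$ in parallel and extrapolate the solutions, as in [7, 8]. This is a convex surrogate of dimension $Kd$ with bias $O(p^K)$. We now ask how many parameters remove the bias entirely.

## 4 Exact convex debiasing by lifting

Estimating all of $(\Sigma_P,b_P)$ with a quadratic loss is convex and consistent, and uses $d(d+3)/2$ parameters. One can avoid storing the covariance block of a largest observed pattern.

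**Lifted parameter.** Fix $S_0$ with $\mu(S_0)>0$ and $|S_0|=s$. Put $z=x_{S_0}$ and $r=(x_{S_0^c},y)\in\mathbb R^{m+1}$. The parameter is $u=(\Lambda,B)$, where $\Lambda\succ0$ has size $m+1$ and last diagonal entry $1$, and $B\in\mathbb R^{(m+1)\times s}$. Consider
$$r^\top\Lambda r-2r^\top Bz+z^\top B^\top\Lambda^{-1}Bz-\log\det\Lambda .\tag{2}$$
This is the known convex parametrization of the conditional Gaussian likelihood [13, 14], with one entry fixed. We assume no Gaussian model. What matters is that the only term that is both nonlinear in $u$ and data-dependent involves $z$ alone.

**Loss of an incomplete record.**

1. In the first two terms of (2), replace each monomial in $x$ by zero if it is unobserved. Otherwise divide it by its probability of being observed.
2. Multiply the third term by $\mathbf 1\{S=S_0\}/\mu(S_0)$, and keep the last term.
3. Define $w=\psi(\Lambda,B)$ by reading the last row of $B$ as $w_{S_0}^\top$ and the last row of $\Lambda$ as $(-w_{S_0^c}^\top,1)$.

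**Proposition 2.** *This is a convex surrogate of dimension $(m+1)d-\binom m2$. It is consistent for every law with finite second moments and $\Sigma_P\succ0$.*

*Proof.* The dimension is $(m+1)s+\binom{m+2}2-1=(m+1)d-\binom m2$. The first two terms are affine in $u$. The map $(\Lambda,t)\mapsto t^\top\Lambda^{-1}t$ is jointly convex, and $-\log\det$ is convex. So each loss is convex, and the risk is the expectation of (2).

Write
$$\Lambda=\begin{pmatrix}\Lambda_0+aa^\top&-a\\-a^\top&1\end{pmatrix},\qquad \Lambda^{-1}B=\begin{pmatrix}\Gamma\\ c^\top\end{pmatrix}.$$
Then $w_{S_0^c}=a$ and $w_{S_0}=c-\Gamma^\top a$. The variables $w$, $\Gamma$ and $\Lambda_0\succ0$ range freely. Completing the square gives
$$F_P=\mathbb E(Y-w^\top X)^2+\mathbb E\big\|\Lambda_0^{1/2}(X_{S_0^c}-\Gamma X_{S_0})\big\|^2-\log\det\Lambda_0 .$$
The first term is minimized only at $w_P^\star$. The rest is minimized when $\Gamma$ is the regression matrix of $X_{S_0^c}$ on $X_{S_0}$ and $\Lambda_0^{-1}$ is the residual second-moment matrix. That matrix is a Schur complement of $\Sigma_P$, hence positive definite. ∎

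## 5 Theory of convex lifts

### 5.1 The exact dimension

**Theorem 3 (Convex dimension of least squares).** *Every convex surrogate that is consistent on all finitely supported laws with $\Sigma_P\succ0$ has dimension*
$$k\ \ge\ d+\binom{d+1}2-\binom{s+1}2\ =\ (m+1)d-\binom m2 .$$
*Hence the surrogate of Proposition 2 has the least possible dimension.*

The answer depends on the mask law only through the size of its largest pattern.

| Largest observed pattern | Least convex dimension |
|---|---|
| all $d$ covariates | $d$ |
| $d-1$ covariates | $2d$ |
| $d/2$ covariates | $(3d^2+10d)/8$ |
| $2$ covariates | $d(d+3)/2-3$ |

In the last case, a convex method can save only three numbers compared with storing every entry of $(\Sigma_P,b_P)$.

The proof is in Appendix B. If $k$ is too small, the minimal surrogate risk is affine along a segment through every law in a certain family. Local positivity extends these segments past the hypersurface $\det\Sigma=0$. Consistency forces them to cross it where $b$ lies in the range of $\Sigma$, a set of codimension at least two. We show that the segments on which a concave function is affine cannot concentrate in this way. That step adapts the packing by Macbeath regions of Ewald, Larman and Rogers [15].

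### 5.2 Conditioning under independent masks

Two points remain. The laws in the proof of Theorem 3 are nearly collinear. Also, independent masks have $m=0$, although complete records occur only with probability $(1-p)^d$. The next result addresses both points for smooth surrogates.

Call a surrogate *$\kappa$-regular at $P$* if $U$ is open, the losses are $C^2$, and $F_P$ has a minimizer $u_P$ with
$$\nabla^2F_P(u_P)\succ0,\qquad \nabla^2\varphi(u_P;o)\preceq\kappa\,\nabla^2F_P(u_P)$$
for every record $o$ of positive probability. If each loss is $\beta$-smooth and the risk is $\alpha$-strongly convex, one may take $\kappa=\beta/\alpha$.

**Theorem 4 (Curvature comes from nearly complete records).** *Suppose a convex surrogate of dimension $k$ is consistent and $\kappa$-regular for all laws on $\{\pm1\}^{d+1}$ in some neighborhood of the uniform law. Then there is a mask law $\mu'\le\kappa\mu$ such that*
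$$\mathbb E_{\mu'}\big[d-|S|\big]\ \le\ 1+\frac{2k}d .$$
*In particular, $k\ge(m-1)d/2$ whatever the value of $\kappa$.*

**Corollary 5.** *Suppose in addition that the masks are independent at rate $p$, and that $\bar p:=(d+2k)/d^2\le p$. Then*
$$\kappa\ \ge\ \exp\big(d\operatorname{kl}(\bar p\,\|\,p)\big),$$
*where $\operatorname{kl}$ is the binary relative entropy. For fixed $p$ and $k=o(d^2)$, this gives $\kappa\ge(1-p)^{-d(1-o(1))}$.*

The proofs are in Appendix C. The exponent for $k=o(d^2)$ is sharp, since complete-case analysis has $k=d$ and $\kappa\le2d(1-p)^{-d}$ near the uniform law. The scale $d^2$ is also sharp, since estimating all moments has $\kappa=1$.

**Scope of the theory.** The results concern a single convex minimization whose per-record losses are chosen before seeing the data. They do not cover imputers first trained on the same population, other multi-stage procedures, or saddle-point formulations. They also use the requirement that the target be recovered without assuming a correct linear model.

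## 6 Conclusion

For least squares, Richardson-SGD removes the missingness bias with $d$ parameters and bounded weights. When $pd$ is large, no convex loss can do this. In the original parameter, a convex loss keeps a bias of order $p$ or has exponentially large gradient noise. Exact convex debiasing takes $(m+1)d-\binom m2$ parameters. Under independent masks at a fixed rate, a smooth exact surrogate takes either order $d^2$ parameters or exponential conditioning.

We have not determined the best approximate tradeoff for lifted surrogates. In particular, we do not know whether bias $O(p^K)$ requires order $Kd$ parameters, which would make extrapolation of solutions optimal among convex methods.

## A Proof of Theorem 1 (first-order bias)

Call a pattern $S$ *typical* if $d-|S|\ge pd/2$. By the Chernoff bound, the other patterns have total probability at most $e^{-pd/8}$.

**Step 1: A signed law with a negative second moment.** Let $v=(1,\dots,1)/\sqrt d$ and $\tau^2=p/2$. For integers $|j|\le2$, let $\gamma_j$ be the law with $X\sim N(j\tau v,\,I-vv^\top)$ and $Y=0$. Set
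$$c_0=\tfrac{163}2,\qquad c_{\pm1}=-9\sqrt e,\qquad c_{\pm2}=\tfrac{e^2}4,$$
and
$$\nu=\frac{\sum_jc_j\gamma_j}{\sum_j|c_j|},\qquad \nu_+=\frac{\sum_j|c_j|\gamma_j}{\sum_j|c_j|}.$$
Direct computation shows that $\nu$ has mass $a=0.483\ldots$, and that
$$\Sigma_\nu=a(I-vv^\top)-a_1p\,vv^\top,\qquad \Sigma_{\nu_+}=I-vv^\top+a_2p\,vv^\top,$$
with $a_1=0.0648\ldots$ and $a_2=0.193\ldots$.

We claim that the marginal of $\nu$ on $(X_S,Y)$ is nonnegative for every typical $S$. For $S=\varnothing$ this holds because $a>0$. Otherwise let $t=v_S^\top X_S/\|v_S\|^2$. Under $\gamma_j$,
$$t\sim N(j\tau,\tau_S^2),\qquad \tau_S^2=\frac{d-|S|}{|S|}\ge\tau^2 .$$
The component of $X_S$ orthogonal to $v_S$ is independent of $t$, and its law does not depend on $j$.

If $\phi_\tau$ is the $N(0,\tau^2)$ density, then
$$\sum_jc_j\,\phi_\tau(t-j\tau)=\phi_\tau(t)\,\big(9-\cosh(t/\tau)\big)^2\ \ge0 .$$
Convolving with $N(0,\tau_S^2-\tau^2)$ proves the claim.

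**Step 2: The family $\mathcal G$.** Let $\Sigma=(I+\Sigma_{\nu_+})/2$. Take a polytope containing the unit ball whose vertices $\beta_i$ have norm at most $2$. A triangulation gives continuous probability weights $\pi_i(\beta)$ with $\sum_i\pi_i(\beta)\beta_i=\beta$.

Let $\Gamma_i$ be the law with $X\sim N(0,I)$ and $Y=2\beta_i^\top\Sigma X$. For $\|\beta\|\le1$, define
$$P_\beta=\tfrac12\nu_++\tfrac12\sum_i\pi_i(\beta)\Gamma_i,\qquad P'_\beta=\frac{P_\beta+\nu/4}{1+a/4}.$$
These are probability laws, and
$$\tfrac14\nu_+\ \le\ P_\beta+\tfrac14\nu\ \le\ \tfrac98P'_\beta .\tag{3}$$

Let $\mathcal G$ consist of all these laws. Their second-moment matrices lie between $I/3$ and $I$. Every mixture component is Gaussian with universally bounded mean and covariance. The targets are
$$w^\star_{P_\beta}=\beta,\qquad w^\star_{P'_\beta}=T\beta,\qquad T=(\Sigma+\Sigma_\nu/4)^{-1}\Sigma .$$
On $v^\perp$, the matrix $I-T$ has eigenvalue $1-(1+a/4)^{-1}\ge1/10$. On $v$, its eigenvalue is at most $-(a_1p/4)/0.6\le-p/40$. Therefore
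$$\det(I-T)<0,\qquad \|(I-T)\beta\|\ge\tfrac p{40}\|\beta\| .\tag{4}$$

**Step 3: Removing the atypical patterns.** Write $F_{\nu/4}=h+h_{\rm rare}$, where $h$ collects the typical patterns. By Step 1, $h$ is convex.

Let $u(\beta)$ minimize $F_{P_\beta}$, and let $u'(\beta)$ minimize $F_{P_\beta}+h$. Both objectives are $\alpha$-strongly convex. Both are combinations of finitely many fixed convex functions with coefficients continuous in $\beta$. Hence $u$ and $u'$ are continuous.

At $\hat w_{P'_\beta}$, the gradient of $F_{P_\beta}+h$ equals $-\nabla h_{\rm rare}$. Differentiation under the integral is valid because the integrands are convex and the risks are finite. By (3) and Cauchy–Schwarz, this gradient has norm at most $\frac98\sigma e^{-pd/16}$. Setting
$$\varepsilon=\sup_{P\in\mathcal G}\|\hat w_P-w^\star_P\|+\frac{2\sigma}\alpha e^{-pd/16},$$
strong convexity gives
$$\|u(\beta)-\beta\|\le\varepsilon,\qquad\|u'(\beta)-T\beta\|\le\varepsilon .$$

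**Step 4: A degree argument.** Suppose $\varepsilon<p/160$. On the shell $\frac12\le\|\beta\|\le1$, (4) gives
$$\|u-u'-(I-T)\beta\|\le2\varepsilon<\|(I-T)\beta\| .$$
Thus $u\ne u'$ on the shell, and $u-u'$ has Brouwer degree $\operatorname{sign}\det(I-T)=-1$ on the unit sphere.

Whenever $u\neq u'$, we have $F_{P_\beta}(u)<F_{P_\beta}(u')$, so optimality of $u'$ gives $h(u')<h(u)$. By compactness, this strict inequality holds on the whole shell for $h_\delta=h+\delta\|\cdot\|^2$ when $\delta>0$ is small.

Let $z$ minimize $h_\delta$. For $\beta$ in the shell, $h_\delta$ is smaller than $h_\delta(u(\beta))$ along the segment $[u'(\beta),z]$. So $u(\beta)$ does not lie on that segment. Sliding $u'$ to $z$ shows that $u-z$ also has degree $-1$ on the sphere.

It follows that $u(\beta_0)=z$ for some $\beta_0$ in the ball. This point is outside the shell, so $\|z\|\le\frac12+\varepsilon$. On the unit sphere we then have
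$$\|u(\beta)-z-\beta\|\le\tfrac12+2\varepsilon<1,$$
so $u-z$ has degree $+1$. This contradiction proves $\varepsilon\ge p/160$. ∎

## B Proof of Theorem 3 (exact dimension)

### B.1 A covering lemma

Let $f:\mathbb R^N\to(-\infty,+\infty]$ be convex. For $f(\theta)<\infty$ and $\delta\ge0$, put
$$\Delta_\theta(\zeta)=f(\theta+\zeta)+f(\theta-\zeta)-2f(\theta),\qquad Z_\delta(\theta)=\{\zeta:\Delta_\theta(\zeta)\le\delta\}.$$
The function $\Delta_\theta$ is even, convex, nonnegative and zero at the origin. So $Z_\delta(\theta)$ is symmetric and convex. The following is a version of the overlap property of Macbeath regions [15].

**Lemma B.1.** *If $\theta+\frac15Z_\delta(\theta)$ meets $\theta'+\frac15Z_\delta(\theta')$, then $\theta'\in\theta+Z_\delta(\theta)$.*

*Proof.* We drop the index $\delta$. For $\xi,\zeta\in Z(\theta)$ and $0\le a<1$, convexity gives
$$f\big(\theta+a\xi\pm(1-a)\zeta\big)\le af(\theta+\xi)+(1-a)f(\theta\pm\zeta)$$
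and
$$f(\theta+a\xi)\ge(1+a)f(\theta)-af(\theta-\xi).$$
Hence
$$\Delta_{\theta+a\xi}\big((1-a)\zeta\big)\le2a\Delta_\theta(\xi)+(1-a)\Delta_\theta(\zeta)\le(1+a)\delta .$$
Scaling the argument by $1/(1+a)$ yields
$$\tfrac{1-a}{1+a}\,Z(\theta)\subseteq Z(\theta+a\xi).\tag{5}$$

Now let $\omega=\theta+\zeta=\theta'+\zeta'$, with $\zeta\in\frac15Z(\theta)$ and $\zeta'\in\frac15Z(\theta')$. By (5) with $a=1/5$, both $\zeta$ and $\zeta'$ lie in $\frac3{10}Z(\omega)$. Applying (5) at $\omega$ with $a=3/10$ gives $\frac7{13}Z(\omega)\subseteq Z(\theta)$. Therefore
$$\theta'-\theta=\zeta-\zeta'\in\big(\tfrac15+\tfrac{39}{70}\big)Z(\theta)\subseteq Z(\theta).\qquad∎$$

### B.2 Proof of the theorem

**Step 1: A family of locally positive measures.** Let
$$V=\{(q(1),\dots,q(d)):q\text{ a real polynomial of degree}<s\}.$$
This subspace has dimension $s$. By interpolation, it projects onto $\mathbb R^S$ whenever $|S|\le s$.

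Let $\mathcal W$ be the space of symmetric matrices whose quadratic form vanishes on $V$. We use parameters $\theta=(A,b)\in\mathcal W\times\mathbb R^d$, with $\|\theta\|^2=\|A\|_F^2+\|b\|^2$. This space has dimension
$$N=\binom{d+1}2-\binom{s+1}2+d .$$
Suppose for contradiction that a consistent convex surrogate has $k<N$.

Let $\mathcal E$ consist of $0$, the basis vectors $e_i$, and the sums $e_i+e_j$ for $i<j$. Let $Q$ be uniform on $\mathcal E\times\{\pm1\}$. The matrices $xx^\top$, $x\in\mathcal E$, span all symmetric matrices. Moving mass between the two labels at $e_i$ changes only $b_i$. So there is a linear map $\theta\mapsto\eta_\theta$, into signed measures of mass zero on $\mathcal E\times\{\pm1\}$, with
$$\Sigma_{\eta_\theta}=A,\qquad b_{\eta_\theta}=b .$$

Choose a finite spanning set $\mathcal E'\subset V$ that contains, for each $x\in\mathcal E$ and each $S$ with $|S|\le s$, a point agreeing with $x$ on $S$. Let $P^0$ be uniform on $\mathcal E'\times\{\pm1\}$. Every record charged by some $\bar\eta_\theta$ has positive mass under $\bar P^0$. Hence there is $\rho>0$ such that
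$$\nu_\theta=(1-\epsilon)P^0+\epsilon Q+\eta_\theta$$
is locally positive whenever $\|\theta\|\le2\rho$ and $0<\epsilon\le\frac12$. The radius $\rho$ does not depend on $\epsilon$.

Write $\Sigma_\theta$ for the second-moment matrix of $\nu_\theta$, and $\lambda(\theta)$ for its smallest eigenvalue. The function $\lambda$ is $1$-Lipschitz and depends only on $A$. The cross-moment of $\nu_\theta$ is $b$.

For nonzero $A\in\mathcal W$, one of the matrices $\Sigma_{P^0}\pm A$ has a negative eigenvalue. Otherwise $A$ would annihilate $\ker\Sigma_{P^0}=V^\perp$, and since its form vanishes on $V$, it would be zero.

By compactness, we can therefore fix a small $\epsilon$, then a small closed ball $\Theta$ centered at $0$ of radius at most $\rho$, and a number $\gamma>0$, with these properties:

- On a neighborhood of $\Theta$, $\nu_\theta$ is a probability law with $\lambda(\theta)\ge2\gamma$, and its target $w_\theta$ has norm at most $1$.
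- For $\theta\in\Theta$ and $A'\in\mathcal W$ with $\rho/20\le\|A'\|_F\le\rho/10$,
$$\min_\pm\lambda_{\min}(\Sigma_\theta\pm A')\le-2\gamma .\tag{6}$$

**Step 2: Segments on which the minimal risk is affine.** Define $f(\theta)=-\inf_UF_{\nu_\theta}$ for $\|\theta\|\le2\rho$, and $f=+\infty$ elsewhere. Since $F_{\nu_\theta}(u)$ is affine in $\theta$, the function $f$ is convex and lower semicontinuous. It is finite near $\Theta$, hence Lipschitz on a neighborhood of $\Theta$.

*Claim (a). If $\theta\in\Theta$ and $\zeta=(A',b')\in Z_0(\theta)$, then $b'=A'w_\theta$.*

Let $u$ minimize $F_{\nu_\theta}$. For small $t>0$ we have $t\zeta\in Z_0(\theta)$, so
$$F_{\nu_{\theta+t\zeta}}(u)+F_{\nu_{\theta-t\zeta}}(u)=2F_{\nu_\theta}(u)=\inf_U F_{\nu_{\theta+t\zeta}}+\inf_U F_{\nu_{\theta-t\zeta}} .$$
Thus $u$ minimizes both risks on the left. Consistency gives $w_{\theta+t\zeta}=\psi(u)=w_\theta$. Subtracting the two normal equations proves the claim.

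*Claim (b). For each $\theta\in\Theta$, there is $\zeta\in Z_0(\theta)$ with $\|\zeta\|=\rho$ and $\lambda(\theta+\zeta/10)\le-2\gamma$.*

We begin with the subgradient argument of [9, 10]. Only finitely many records occur. By optimality of $u$, there are $g_o\in\partial\varphi(u;o)$ such that $g=\sum_o\bar\nu_\theta(o)g_o$ satisfies $g^\top(u'-u)\ge0$ for all $u'\in U$.

Since $k<N$, the linear map $\zeta\mapsto\sum_o\bar\eta_\zeta(o)g_o$ has a kernel vector $\zeta=(A',b')$ of norm $\rho$. The measures $\nu_{\theta\pm\zeta}$ are locally positive, so $g$ is a subgradient of both their risks at $u$. Thus $u$ minimizes both, and $\zeta\in Z_0(\theta)$.

By (a), $\|b'\|\le\|A'\|_F$, so $\rho/2\le\|A'\|_F\le\rho$. If $m=0$, then $\mathcal W=\{0\}$ and this is already a contradiction. Otherwise, (6) applied to $A'/10$ proves the claim for $\zeta$ or $-\zeta$. From now on, assume $m\ge1$.

**Step 3: A lower bound on volume near the singular set.** For $\delta\ge0$ and $0<h\le\gamma$, let
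$$\Omega_\delta=\bigcup_{\theta\in\Theta}\big(\theta+Z_\delta(\theta)\big),\qquad \mathcal B_h=\{\theta:|\lambda(\theta)|\le h\}.$$
Because $f$ is lower semicontinuous everywhere and continuous on $\Theta$, the sets $\Omega_\delta$ are compact and decrease to $\Omega_0$ as $\delta\downarrow0$.

Fix $\delta>0$. The sets $Z_\delta(\theta)$, $\theta\in\Theta$, contain a common ball and lie in the ball of radius $2\rho$. So there is a finite maximal family of disjoint sets $\theta_i+\frac15Z_i$, where $\theta_i\in\Theta$ and $Z_i=Z_\delta(\theta_i)$. By Lemma B.1, the sets $\theta_i+Z_i$ cover $\Theta$. Hence
$$\sum_i\operatorname{vol}Z_i\ge\operatorname{vol}\Theta .$$

Let $\zeta_i$ be given by (b) at $\theta_i$, and put $c=\min\{1/10,\ \gamma/(2\rho)\}$. For $\xi\in cZ_i$, consider the path
$$t\in[0,\tfrac1{10}]\ \longmapsto\ \theta_i+\xi+t\zeta_i .$$
It stays in $\theta_i+\frac15Z_i$ and has speed $\rho$. Since $\|\xi\|\le\gamma$, the value of $\lambda$ goes from at least $\gamma$ to at most $-\gamma$ along it. The path therefore spends time at least $2h/\rho$ in $\mathcal B_h$.

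Integrating over $\xi$ and applying Fubini's theorem,
$$\tfrac1{10}\operatorname{vol}\big((\theta_i+\tfrac15Z_i)\cap\mathcal B_h\big)\ \ge\ \frac{2h}\rho\,c^N\operatorname{vol}Z_i .$$
Sum over the disjoint family and let $\delta\downarrow0$. This gives
$$\operatorname{vol}(\Omega_0\cap\mathcal B_h)\ \ge\ \frac{20\,c^N\operatorname{vol}\Theta}\rho\;h .\tag{7}$$

**Step 4: An upper bound on the same volume.** By (a), every $\omega=(A,b)\in\Omega_0$ satisfies $b=\Sigma_\omega w$ for some $\|w\|\le1$. For fixed $A$, these vectors $b$ form a set of volume proportional to $|\det\Sigma_\omega|$. On $\mathcal B_h$ this is $O(h)$, because one eigenvalue has modulus at most $h$ and the others are bounded. Therefore
$$\operatorname{vol}(\Omega_0\cap\mathcal B_h)\le O(h)\cdot\operatorname{vol}_{\mathcal W}\{A:\|A\|_F\le2\rho,\ |\lambda|\le h\}.$$

As $h\downarrow0$, the last set decreases to a subset of $\{\det\Sigma_\omega=0\}$. The determinant is a polynomial in $A$ that is positive at $A=0$, so its zero set has measure zero. Hence $\operatorname{vol}(\Omega_0\cap\mathcal B_h)=o(h)$, contradicting (7). ∎

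## C Proofs for Section 5.2

### C.1 A positive semidefinite covariance estimator

Signed measures in this appendix live on $\{\pm1\}^{d+1}$. For matrices $K_o$ indexed by records, write $K_\eta=\sum_o\bar\eta(o)K_o$. The proof of the next lemma starts from Osband's principle, which relates a loss to the estimating equations of its minimizer (see [16]).

**Lemma C.1.** *Under the assumptions of Theorem 4, there are $d\times d$ matrices $0\preceq K_o\preceq\kappa I$ such that $\mathbb EK_O=I$ under the uniform law and the linear map $\eta\mapsto K_\eta-\Sigma_\eta$ has rank at most $k$.*

*Proof.* Minimizers do not change when $P$ is rescaled, so we let $P$ range over an open cone of positive measures. The minimizer $u_P$ is unique, and it is $C^1$ in $P$ by the implicit function theorem.

The rank of its derivative is locally constant on a dense open set. Fix a probability law $P_0$ in that set. Let $r\le k$ be the rank there, and put $u_0=u_{P_0}$ and $w_0=w^\star_{P_0}$.

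By the constant rank theorem, $P\mapsto u_P$ is locally a submersion onto an $r$-dimensional $C^1$ manifold. On this manifold, $\psi$ equals $w^\star$ composed with a local section, so it is $C^1$. Let the columns of $W\in\mathbb R^{k\times r}$ be a basis of the tangent space at $u_0$. Let $\Psi\in\mathbb R^{d\times r}$ be the differential of $\psi$ in that basis. Define
$$G\eta=W^\top\nabla F_\eta(u_0),\qquad H_\eta=W^\top\nabla^2F_\eta(u_0)W,\qquad g\eta=\Sigma_\eta w_0-b_\eta .$$
The subspace $\mathcal N=\{\eta:\nabla F_\eta(u_0)=0\}$ contains $P_0$ and has codimension at most $k$.

For $P\in\mathcal N$ near $P_0$, we have $u_P=u_0$ and $w^\star_P=w_0$. In the basis $W$, the derivative of $u_P$ at such a point is $-H_P^{-1}G$. In particular, $G$ is onto. The derivative of $w_P^\star$ is $-\Sigma_P^{-1}g$. The chain rule gives
$$\Sigma_P\Psi H_P^{-1}G=g .$$
Since $G$ is onto, $M=\Sigma_P\Psi H_P^{-1}$ does not depend on this choice of $P$. Since $g$ is onto $\mathbb R^d$, $M$ has rank $d$. We obtain
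$$MH_\eta M^\top=\Sigma_\eta\Psi M^\top\tag{8}$$
for $\eta\in\mathcal N$ near $P_0$, and then for all $\eta\in\mathcal N$ by linearity.

Put $R=\Sigma_{P_0}^{-1/2}$ and $J=R^{-1}\Psi M^\top R$. Then (8) reads
$$RMH_\eta M^\top R=(R\Sigma_\eta R)\,J .$$
Taking $\eta=P_0$ shows that $J$ is symmetric and positive definite. The left side is always symmetric, so $J$ commutes with $R\Sigma_\eta R$ for all $\eta\in\mathcal N$. So does $J^{-1/2}$.

Now set
$$L=R^{-1}J^{-1/2}RMW^\top,\qquad K_o=L\,\nabla^2\varphi(u_0;o)\,L^\top .$$
The commutation gives $K_\eta=\Sigma_\eta$ on $\mathcal N$. Convexity and regularity give $0\preceq K_o\preceq\kappa K_{P_0}=\kappa\Sigma_{P_0}$.

Finally, let $P_0$ tend to the uniform law. The finitely many matrices $K_o$ are bounded, so they converge along a subsequence. The matrix inequalities, the identity $K_{P_0}=\Sigma_{P_0}$ and the rank bound all pass to the limit. ∎

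### C.2 Proof of Theorem 4

We use a trace inequality of the kind behind the realignment criterion [17]. Expectations are under the uniform law and $\mu$.

For a symmetric matrix $A$ with zero diagonal, let $\eta_A$ have density $x^\top Ax$ with respect to the uniform law. Then $\Sigma_{\eta_A}=2A$. Let $\tilde X$ be the zero-imputed covariate vector. Conditioning on the record gives
$$K_{\eta_A}=\mathbb E\big[(\tilde X^\top A\tilde X)\,K_O\big].$$

By Lemma C.1, $K_{\eta_A}=2A$ on a subspace $\mathcal A$ of dimension at least $\binom d2-k$. Let $\Pi$ be the orthogonal projection onto $\mathcal A$ for the Frobenius inner product. Summing $\langle A,K_{\eta_A}\rangle=2$ over an orthonormal basis of $\mathcal A$ yields
$$d(d-1)-2k\ \le\ 2\dim\mathcal A\ =\ \mathbb E\big\langle\Pi(\tilde X\tilde X^\top),K_O\big\rangle\ \le\ \mathbb E\big[\,|S|\operatorname{tr}K_O\big].$$
The last step uses $\|\tilde X\tilde X^\top\|_F=|S|$, together with $\|K_O\|_F\le\operatorname{tr}K_O$ for $K_O\succeq0$.

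Define $\mu'(S)=\mu(S)\,\mathbb E[\operatorname{tr}K_O\mid S]/d$. This is a probability law because $\mathbb EK_O=I$, and $\mu'\le\kappa\mu$ because $K_O\preceq\kappa I$. Dividing the last display by $d$ gives $\mathbb E_{\mu'}|S|\ge d-1-2k/d$, which is the first claim. The second follows because $d-|S|\ge m$ under $\mu'$. ∎

### C.3 Proof of Corollary 5

Let $p'_j$ be the probability that coordinate $j$ is missing under $\mu'$. By Theorem 4, the average of the $p'_j$ is at most $\bar p$. Since $\mu'\le\kappa\mu$ and $\mu$ is a product measure,
$$\log\kappa\ \ge\ \operatorname{KL}(\mu'\,\|\,\mu)\ \ge\ \sum_{j=1}^d\operatorname{kl}(p'_j\,\|\,p)\ \ge\ d\operatorname{kl}(\bar p\,\|\,p).$$
The last inequality holds because $\operatorname{kl}(\cdot\,\|\,p)$ is convex and decreasing on $[0,p]$. If $k=o(d^2)$, then $\bar p\to0$ and $\operatorname{kl}(\bar p\,\|\,p)\to-\log(1-p)$. ∎
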